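# Minimax Time of Federated Smooth Convex Optimization under Markovian Stochasticity, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $M$ workers that minimize the average of their convex $L$-smooth objectives. Each worker reads one stochastic gradient per time step from its own Markov chain. The chains are independent and have mixing time $\tau$, the noise has conditional second moment at most $\sigma^2$, and communication is free. Put $K=\sqrt{LR^2/\varepsilon}$ and $B=\sigma^2R^2/\varepsilon^2$, where $R$ bounds the initial distance to a minimizer. For $K$ and $B$ above an absolute constant, we prove that the worst-case, dimension-free time needed to reach accuracy $\varepsilon$ with high probability is, up to logarithmic factors,

$$K+\tau+\frac{\tau B}{M}+\tau\min\Big\{B,\frac{K}{\sqrt M}\Big\}.$$

The last term is new. It can be dropped for one worker, for independent samples, and for identical local objectives. In general it can exceed the other terms by a factor of order $\tau^{2/3}$, so acceleration and linear speedup cannot always be combined. The lower bound covers all randomized methods. It uses finite chains, bounded noise, and smooth but not necessarily convex sample losses, in high dimension. The upper bound assumes known problem parameters.

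## 1 Introduction

Many learning systems collect data along trajectories. For one trajectory, the cost of this dependence is well understood. Podzorova et al. (2026) minimize a smooth convex function with high probability using $\tilde{\mathcal O}(K+\tau B)$ Markovian gradients, so the mixing time multiplies the statistical term and leaves the accelerated term unchanged. They single out the distributed and federated setting as an open direction.

With independent samples, that setting has a simple answer. Averaging the gradients of $M$ workers gives time $\mathcal O(K+B/M)$, however different the local objectives are (Lan, 2012; Woodworth et al., 2020). Together, the two results suggest the time $K+\tau B/M$ after a burn-in of length $\tau$.

The natural algorithms miss this target. Averaging reduces variance, but it need not reduce the bias caused by the dependence between an iterate and the states that produced it. Treating the average as one Markovian oracle gives $K+\tau B$, with no speedup. Letting all chains mix before each step gives $\tau K+\tau B/M$. This leads to the following question:

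*What is the optimal time for federated convex optimization under Markovian stochasticity, and does it allow acceleration together with linear speedup?*

**Our contributions.** We work with convex smooth local objectives, independent uniformly mixing chains, unrestricted dimension, and $K,B$ above an absolute constant.

1. We prove a **lower bound** containing the additional term $\tau\min\{B,K/\sqrt M\}$. It holds under bounded noise, smooth sample losses and unlimited communication.
2. We give a **high-probability upper bound** that matches it up to logarithms and needs only a conditional second moment.
3. We show that for **identical local objectives** the optimal time is $K+\tau+\tau B/M$, up to logarithms. The additional term thus comes from the interaction of heterogeneity with dependence.

## 2 Related Works

**Markovian stochasticity.** Duchi et al. (2012) identified the factor $\tau$ in the statistical term. Dorfman and Levy (2022) introduced multilevel batching for Markovian data. Beznosikov et al. (2023), Solodkin et al. (2024) and Podzorova et al. (2026) combined it with acceleration. Even (2023) and Yeh and Chen (2026) prove lower bounds for tokens that walk on a network. There the chain selects the active worker, whereas here every worker is always available.

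**Federated optimization.** Linear speedup with Markovian data has been established for stochastic approximation and non-convex learning (Khodadadian et al., 2022; Mangold et al., 2024; Huynh et al., 2025). These results concern the leading noise term. They are consistent with ours, since $\tau B/M$ dominates as $\varepsilon\to0$. To our knowledge, it was not known whether a further interaction between mixing and conditioning is unavoidable. The minimax results of Woodworth et al. (2021) and Novoselov et al. (2026) concern independent samples and restricted communication.

Table 1: Time to accuracy $\varepsilon$ for convex problems, with logarithms omitted.

| Reference | Markovian noise | Workers | Time |
|---|---|---|---|
| Lan (2012), with minibatches | ✗ | heterogeneous | $K+B/M$ |
| Podzorova et al. (2026), in oracle calls | ✓ | one | $K+\tau B$ |
| Mixing before every step (folklore) | ✓ | heterogeneous | $\tau K+\tau B/M$ |
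| This work, upper and lower bound | ✓ | identical | $K+\tau+\tau B/M$ |
| This work, upper and lower bound | ✓ | heterogeneous | $K+\tau+\tau B/M+\tau\min\{B,K/\sqrt M\}$ |

**Techniques.** The upper bound uses several known tools:

- accelerated proximal steps (Monteiro and Svaiter, 2013);
- control variates (Johnson and Zhang, 2013);
- minibatch acceleration with variance measured at the optimum (Woodworth and Srebro, 2021);
- recursive regularization (Allen-Zhu, 2018; Foster et al., 2019);
- proximal confidence boosting (Davis et al., 2021).

The factor $\sqrt M$ is familiar from finite sums (Woodworth and Srebro, 2016; Allen-Zhu, 2017). Shamir (2016) analyzed variance reduction without replacement for least squares.

The lower bound starts from the maximum of affine functions of Nemirovski (1994) and the random rotations of Woodworth and Srebro (2016). Its tags are related in spirit to fingerprinting in adaptive data analysis (Hardt and Ullman, 2014) and to lower bounds for full-batch methods (Amir et al., 2021).

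## 3 Preliminaries

**Notation.** The norm is Euclidean, and $c,C$ are positive absolute constants that may change between lines. The symbol $\tilde{\mathcal O}$ hides powers of logarithms of $M$, $K$ and $B$. We set

$$N^*=K+\tau+\frac{\tau B}{M}+\tau\min\Big\{B,\frac K{\sqrt M}\Big\},\qquad \ell=\lceil 6\ln(2M)\rceil .$$

**Problem.** We minimize

$$f(x)=\frac1M\sum_{m=1}^M f_m(x),\qquad x\in\mathbb R^d .$$

At each time $t=1,2,\dots$, worker $m$ may query one point $x$ and receive $\nabla f_m(x,\xi_t^m)$. Queries may depend on internal randomness and on all earlier answers of all workers. Every chain moves once per time step, whether or not it is queried. Methods know $L,R,\sigma,\tau$, but not the kernels or the states. The cost is the number of time steps.

**Assumptions.**

**Assumption 1** (Convexity and smoothness). Every $f_m$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2** (Optimal point). The function $f$ has a minimizer $x^*$ with $\|x^0-x^*\|\le R$. We write $f^*=f(x^*)$.

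**Assumption 3** (Uniform geometric mixing). The sequences $(\xi^m_t)_{t\ge0}$ are independent Markov chains on standard Borel spaces, with arbitrary initial states. Their kernels $Q_m$ and invariant laws $\pi_m$ satisfy, for an integer $\tau\ge1$ and all $t$,

$$\sup_z\|Q_m^t(z,\cdot)-\pi_m\|_{\rm TV}\le4^{-\lfloor t/\tau\rfloor}.$$

**Assumption 4** (Stationary unbiasedness). For all $m$ and $x$, $\mathbb E_{\pi_m}\nabla f_m(x,\xi)=\nabla f_m(x)$.

**Assumption 5** (Conditional second moment). For all $m,x,z$,

$$\int\|\nabla f_m(x,z')-\nabla f_m(x)\|^2\,Q_m(z,dz')\le\sigma^2 .$$

These are the convex-case assumptions of Podzorova et al. (2026), imposed on each worker and for every starting state. The lower bound holds under a condition stronger than Assumption 5.

**Assumption 6** (Bounded noise and smooth losses). For all $m,x,z$, $\|\nabla f_m(x,z)-\nabla f_m(x)\|\le\sigma$, and the loss $f_m(\cdot,z)$ is $L$-smooth.

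## 4 Main Results

### Lower bound: theoretical guarantees and key ideas

**Theorem 1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $M,\tau\ge1$ and $K,B\ge C_0$, and let $d$ be sufficiently large in terms of these parameters. For every randomized method that uses at most $c_0N^*$ time steps, there is an instance with finite chains satisfying Assumptions 1–6 on which its output $\hat x$ obeys*

$$\mathbb P\big(f(\hat x)-f^*>\varepsilon\big)\ge1/3 .$$

**Proof sketch.** The hard function has $k$ stages. Stage $j$ has a private direction $u_{jm}$ for each worker and one shared direction $e_j$. Worker $m$ can show $e_j$ only at points that have advanced along $u_{jm}$.

The private gradient is $\sqrt M$ times larger than the shared one, so the noise cannot erase it. Instead, the noise replaces $u_{jm}$ by $u_{jm}+\gamma v$, where the tag $v$ depends on the state. A method cannot advance along $u_{jm}$ without also advancing along a tag. The chain remembers its tags for order $\tau$ steps, and at points that carry a remembered tag it cancels the small gradient along $e_j$.

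Thus a worker that has not been used cannot reach $e_j$, and a worker that has been used hides it. Each stage costs order $\tau$ steps, whatever $M$ is. Smoothness permits $k\lesssim K/\sqrt M$ stages and the noise bound permits $k\lesssim B$. See Appendix D.

### Accelerated method with resting workers: theoretical guarantees and key ideas

Fix a rest length $T$, which will be $\tilde{\mathcal O}(\tau)$. A call is *rested* if its worker was idle during the preceding $T$ steps. To *rest* means that all workers stay idle for $T$ steps.

**Algorithm 1** Accelerated outer loop

> **Parameters:** $\lambda>0$, number of iterations $n$. **Initialization:** $y^0=z^0=x^0$.
>
> **for** $k=0,\dots,n-1$ **do**
> 1. $\theta_k=2/(k+2)$ and $u^k=(1-\theta_k)y^k+\theta_kz^k$.
> 2. Compute an approximate minimizer $y^{k+1}$ of $f+\frac\lambda2\|\cdot-u^k\|^2$.
> 3. Compute an estimate $G^k$ of $\nabla f(y^{k+1})$.
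> 4. $z^{k+1}=z^k-G^k/(2\lambda\theta_k)$.
>
> **Output:** $y^n$.

**Algorithm 2** $\mathrm{Pass}(\lambda,u,w,v_1,\dots,v_M)$

> **Parameters:** $\Lambda=L+\lambda$, $\theta=\sqrt{\lambda/(8\Lambda)}$, $H=\lceil\ell/\theta\rceil$, $b=\lfloor M/(2H)\rfloor$, $\bar v=\frac1M\sum_mv_m$.
>
> **Initialization:** $y_0=z_0=w$ and $S_0=\{1,\dots,M\}$. Rest.
>
> **for** $t=0,\dots,H-1$ **do**
> 1. Draw a uniform $b$-subset $I_t\subset S_t$ and put $S_{t+1}=S_t\setminus I_t$.
> 2. $x_t=(y_t+\theta z_t)/(1+\theta)$.
> 3. $g_t=\frac1b\sum_{m\in I_t}\big(\nabla f_m(x_t,\xi^m)-v_m\big)+\bar v+\lambda(x_t-u)$, at the current states.
> 4. $y_{t+1}=x_t-g_t/(2\Lambda)$ and $z_{t+1}=(1-\theta)z_t+\theta x_t-g_t/(2\Lambda\theta)$.
>
> **Output:** $z_H$.

**Algorithm 3** $\mathrm{Prox}(\lambda,u)$

> **Initialization:** $w=u$, and $J\ge0$ is the least integer with $2^J\lambda\ge L$.
>
> **repeat** $\ell$ times
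> 1. Rest, then query $v_m=\nabla f_m(w,\xi^m)$ for all $m$. Put $u_0=u$.
> 2. For $j=0,\dots,J$, set $x_j=\mathrm{Pass}(2^j\lambda,u_j,w,v_1,\dots,v_M)$ and $u_{j+1}=(u_j+x_j)/2$.
> 3. $w=x_J$.
>
> **Output:** $w$.

**Theorem 2.** *Suppose that Assumptions 1–5 hold, $K,B\ge1$ and $\delta\in(0,1)$. The method built from Algorithms 1–3 in Appendix C outputs $\hat x$ with $f(\hat x)-f^*\le\varepsilon$ with probability at least $1-\delta$. It uses one trajectory per worker and*

$$\tilde{\mathcal O}\Big(\Big[K+\tau+\frac{\tau B}M+\tau\min\Big\{B,\frac K{\sqrt M}\Big\}\Big]\log\frac2\delta\Big)$$

*time steps.*

**Proof sketch and discussion.** Rested answers are almost independent of the iterate, so one would like to run a finite-sum method on them. Sampling with replacement is too slow, because each repeated worker forces a wait. Sampling without replacement is biased, because the iterate depends on which workers remain.

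We handle this bias by applying the accelerated analysis to the average Bregman divergence of the *remaining* workers. Each divergence is nonnegative, so removing up to half of the workers loses only a factor of two in total. A pass therefore approaches the proximal point in distance. Recursive regularization turns this into a small gradient, which the outer loop tolerates even when the inner error is biased.

The proximal parameter can then be of order $L/M$, up to logarithms. Only $\tilde{\mathcal O}(1+K/\sqrt M+B/M)$ rests are needed. When $B<K/\sqrt M$, we use unrested answers instead and correct them at $\mathcal O(B)$ random iterations. This is a two-level form of multilevel batching.

### Heterogeneity and linear speedup

**Theorem 3.** *Restrict the problem class to $f_1=\dots=f_M$, with possibly different chains. Then the lower bound of Theorem 1 holds, and the upper bound of Theorem 2 is attained, with $N^*$ replaced by $K+\tau+\tau B/M$.*

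The ratio between $N^*$ and this quantity is at most $1+\min\{M,\tau/\sqrt M\}\le1+\tau^{2/3}$. It has order $\tau^{2/3}$ when $M\asymp\tau^{2/3}$, $B\asymp K/\sqrt M$ and $K\gtrsim\tau$.

For another example, let $B=K\ge\tau$. Up to logarithms, $\tau$ workers with identical objectives recover the noiseless time $K$. With heterogeneous objectives, $\tau^2$ workers are necessary and sufficient.

**Corollary 1** (Strongly convex case). *Suppose in addition that $f$ is $\mu$-strongly convex, with $\mu$ known and $\varepsilon\le\mu R^2$. Redefine $K=\sqrt{L/\mu}$ and $B=\sigma^2/(\mu\varepsilon)$, and assume $K,B\ge C_0$. Then the optimal time is again $N^*$, up to logarithms of $M,K,B,1/\delta$ and $\mu R^2/\varepsilon$.*

## 5 Conclusion

We determined, up to logarithms, the dimension-free minimax time of federated smooth convex optimization with independent Markovian data streams. With free communication, heterogeneity has no cost under independent sampling, but it can have a polynomial cost under Markovian sampling.

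The lower bound needs high dimension. Its local objectives are convex, but its sample losses need not be. The optimal times in fixed dimension, for convex sample losses, and for non-convex objectives are not determined here.

## A Additional Notation

Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Auxiliary symbols are local to the proof in which they appear. We use three standard facts.

**(F1)** If $h$ is convex and $\Lambda$-smooth, then

$$\|\nabla h(x)-\nabla h(y)\|^2\le2\Lambda\big(h(y)-h(x)-\langle\nabla h(x),y-x\rangle\big).$$

The left side is also at most $\Lambda\langle\nabla h(x)-\nabla h(y),x-y\rangle$.

**(F2)** The average of a uniform $b$-subset of vectors $a_1,\dots,a_n$ has variance at most $\frac1{bn}\sum_i\|a_i\|^2$.

**(F3)** If $\bar x$ minimizes a convex function $P$ and $x^+$ minimizes $P+\frac\lambda2\|\cdot-x\|^2$, then

$$\|x^+-\bar x\|^2+\|x^+-x\|^2\le\|x-\bar x\|^2 .$$

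## B Technical lemmas

### B.1 Resting lemma

In the *ideal run* of a method, the state of worker $m$ is redrawn independently from $\pi_m$ at each rested call.

**Lemma 1.** *Suppose that a method makes at most $q$ rested calls and $T=\tau\lceil\log_4(20q)\rceil$. From any initial states, its actual and ideal runs can be coupled so that they agree with probability at least $19/20$. In the ideal run, conditionally on the past, every answer has mean squared error at most $\sigma^2$, and the rested answers of one step are independent and unbiased.*

*Proof.* Condition on the internal randomness, the initial states, and the states at all earlier calls. Let $s_m$ be the time of the last call of worker $m$, or $0$ if there was none. By independence and the Markov property, the states queried at time $t$ are independent with laws $Q_m^{t-s_m}(\xi^m_{s_m},\cdot)$.

For a rested call, this law is within $1/(20q)$ of $\pi_m$ in total variation. Couple the calls successively and take a union bound. Finally, both $\pi_m$ and $Q_m^r(z,\cdot)$ with $r\ge1$ are mixtures of the laws $Q_m(z',\cdot)$, so Assumption 5 applies to them. □

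The remaining lemmas concern the ideal run under Assumptions 1–5.

### B.2 Descent lemmas

For a center $u$ and an approximate proximal point $y$, put $r=\nabla f(y)+\lambda(y-u)$. We use the condition

$$\mathbb E\|r\|^2\le\tfrac12\mathbb E\|\nabla f(y)\|^2+V. \tag{1}$$

**Lemma 2** (Descent lemma). *Suppose that every pair $(u^k,y^{k+1})$ in Algorithm 1 satisfies (1), and that $G^k$ is conditionally unbiased with variance at most $V$. If $n\ge16VR^2/\varepsilon^2$ and $\lambda=\varepsilon n^2/(8R^2)$, then $\mathbb Ef(y^n)-f^*\le\varepsilon$.*

*Proof.* Put $F=f-f^*$, $\nabla=\nabla f(y^{k+1})$ and $\theta=\theta_k$. By convexity,

$$F(y^{k+1})-(1-\theta)F(y^k)\le\langle\nabla,y^{k+1}-u^k\rangle+\theta\langle\nabla,z^k-x^*\rangle .$$

The first inner product equals $\langle\nabla,r-\nabla\rangle/\lambda$, which is at most $(\|r\|^2-\|\nabla\|^2)/(2\lambda)$. Also,

$$\lambda\theta^2\|z^{k+1}-x^*\|^2=\lambda\theta^2\|z^k-x^*\|^2-\theta\langle G^k,z^k-x^*\rangle+\frac{\|G^k\|^2}{4\lambda}.$$

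Add the two relations and take expectations. By (1), the terms in $\|\nabla\|^2$ cancel:

$$\mathbb E\big[F(y^{k+1})+\lambda\theta^2\|z^{k+1}-x^*\|^2\big]\le\mathbb E\big[(1-\theta)F(y^k)+\lambda\theta^2\|z^k-x^*\|^2\big]+\frac V\lambda .$$

Divide by $\theta_k^2$ and sum, using $\theta_0=1$ and $(1-\theta_k)/\theta_k^2\le1/\theta_{k-1}^2$. This gives $\mathbb EF(y^n)\le4\lambda R^2/n^2+nV/\lambda\le\varepsilon$. □

**Lemma 3** (Gradient step). *If $\lambda\ge4L$ and $\mathbb E\|g-\nabla f(u)\|^2\le V/4$, then $y=u-g/\lambda$ satisfies (1).*

*Proof.* Put $e=g-\nabla f(u)$. Since $r=\nabla f(y)-g$,

$$\|r\|\le\tfrac14\|g\|+\|e\|\le\tfrac14\big(\|\nabla f(y)\|+\|r\|\big)+\|e\|.$$

Hence $\|r\|^2\le\frac29\|\nabla f(y)\|^2+\frac{32}9\|e\|^2$. □

### B.3 Proximal lemmas

**Lemma 4** (Pass lemma). *Fix the inputs of Algorithm 2 and assume $M\ge256\,\ell\Lambda/\lambda$. Let $\bar x$ minimize $f+\frac\lambda2\|\cdot-u\|^2$, and put $s^2=\frac1M\sum_m\|\nabla f_m(\bar x)-v_m\|^2$. Then every call is rested, and*

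$$\lambda^2\,\mathbb E\|z_H-\bar x\|^2\le\frac{16\Lambda\lambda}{M^3}\|w-\bar x\|^2+\frac{C\ell(s^2+\sigma^2)}M .$$

*Proof.* No worker is called twice, so all calls are rested. We have $|S_t|\ge M/2$ and $H\le2\ell/\theta$. The assumption on $M$ gives $b\ge M\theta/(8\ell)\ge4/\theta$.

**Step 1: The remaining workers.** Define

$$h_m(x)=f_m(x)+\langle\bar v-v_m,x\rangle+\tfrac\lambda2\|x-u\|^2,$$

$$D_m(x)=h_m(x)-h_m(\bar x)-\langle\nabla h_m(\bar x),x-\bar x\rangle\ge0 .$$

The vectors $\nabla h_m(\bar x)$ are the centered versions of $\nabla f_m(\bar x)-v_m$. They have mean zero and mean square at most $s^2$.

Let $\Phi_t$ and $\beta_t$ be the averages of $D_m$ and $\nabla h_m(\bar x)$ over $S_t$. Then $\Phi_t$ is $\Lambda$-smooth and $\lambda$-strongly convex, with minimum $0$ at $\bar x$. Since $S_t$ is a uniform subset, (F2) gives $\mathbb E\|\beta_t\|^2\le2s^2/M$.

Put $\nabla=\nabla\Phi_t(x_t)$, $e=g_t-\nabla$ and $\Delta=\langle\nabla,x_t-\bar x\rangle-\Phi_t(x_t)$. Strong convexity and (F1) give

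$$\Delta\ge\frac\lambda2\|x_t-\bar x\|^2,\qquad 2\Lambda\Delta\ge\frac1{|S_t|}\sum_{m\in S_t}\|\nabla D_m(x_t)\|^2 .$$

Given the past, $I_t$ is uniform in $S_t$. Therefore, by (F2),

$$\mathbb E_te=\beta_t,\qquad\mathbb E_t\|e\|^2\le\|\beta_t\|^2+\frac{4\Lambda\Delta+4s^2+\sigma^2}b. \tag{2}$$

**Step 2: One iteration.** Put $z'=(1-\theta)z_t+\theta x_t$, so that $x_t=(1-\theta)y_t+\theta z'$. Smoothness and $\Lambda\theta^2=\lambda/8$ give

$$\Phi_t(y_{t+1})+\frac\lambda8\|z_{t+1}-\bar x\|^2\le\Phi_t(x_t)+\frac\lambda8\|z'-\bar x\|^2-\theta\langle g_t,z'-\bar x\rangle-\frac{\langle\nabla,g_t\rangle}{2\Lambda}+\frac{3\|g_t\|^2}{8\Lambda}.$$

The last two terms sum to at most $\|e\|^2/(2\Lambda)$. Convexity and Young's inequality give

$$\Phi_t(x_t)-\theta\langle\nabla,z'-\bar x\rangle\le(1-\theta)\Phi_t(y_t)-\theta\Delta,$$

$$\theta|\langle\beta_t,z'-\bar x\rangle|\le\frac{\theta\lambda}{16}\|z'-\bar x\|^2+\frac{4\theta}\lambda\|\beta_t\|^2,$$

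$$\frac\lambda8\Big(1+\frac\theta2\Big)\|z'-\bar x\|^2\le\frac\lambda8\Big(1-\frac\theta2\Big)\|z_t-\bar x\|^2+\frac{\theta\Delta}2 .$$

The term of (2) containing $\Delta$ contributes $2\Delta/b\le\theta\Delta/2$, so all terms in $\Delta$ are absorbed. Put $\Psi_t=\Phi_t(y_t)+\frac\lambda8\|z_t-\bar x\|^2$. Using $1/\Lambda=8\theta^2/\lambda$ and $b\ge M\theta/(8\ell)$, we obtain

$$\mathbb E\Big[\Phi_t(y_{t+1})+\frac\lambda8\|z_{t+1}-\bar x\|^2\Big]\le\Big(1-\frac\theta2\Big)\mathbb E\Psi_t+\frac{C\theta\ell(s^2+\sigma^2)}{\lambda M}.$$

**Step 3: Removing workers.** Since $D_m\ge0$, we have $\Phi_{t+1}\le(|S_t|/|S_{t+1}|)\Phi_t$ everywhere. The product of all these ratios is at most $2$. Hence

$$\mathbb E\Psi_H\le2e^{-\ell/2}\Psi_0+\frac{C\ell(s^2+\sigma^2)}{\lambda M}.$$

It remains to use $\Psi_0\le\Lambda\|w-\bar x\|^2$ and $e^{-\ell/2}\le M^{-3}$. □

**Lemma 5** (Proximal lemma). *There is an absolute constant $C_1\ge1$ such that, if $C_1\ell^3L/M\le\lambda<4L$, then $y=\mathrm{Prox}(\lambda,u)$ satisfies (1) with $V=C\ell^3\sigma^2/M$. The computation takes at most $C\ell^3(T+\sqrt{L/\lambda})$ time steps.*

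*Proof.* Put $P=f+\frac\lambda2\|\cdot-u\|^2$ and $\lambda_j=2^j\lambda$. We have $L/\lambda\le M$, $J+1\le\ell$ and $\lambda_j\le4L$. Also $(L+\lambda_j)/\lambda_j\le5L/\lambda$. Thus Lemma 4 applies to every pass if $C_1$ is large, and each pass has $H\le C\ell\sqrt{L/\lambda}$. This proves the time bound.

Consider one repetition, conditionally on its starting point $w$. Up to an additive constant, pass $j$ minimizes

$$P_j=P+\sum_{i<j}\frac{\lambda_i}2\|\cdot-x_i\|^2 .$$

Let $\bar x_j$ be its minimizer, and put $d_j=\|x_j-\bar x_j\|$. By (F3), $\|\bar x_j-x_i\|\le\sum_{l=i}^{j-1}d_l$ for $i<j$. Since $\nabla P_j(\bar x_j)=0$ and $L+\lambda\le2\lambda_J$,

$$\|\nabla P(\bar x_j)\|\le2\sum_{l<j}\lambda_ld_l,\qquad\|\nabla P(x_J)\|\le2\sum_{l\le J}\lambda_ld_l. \tag{3}$$

Put $\Gamma_j=\|\nabla P(\bar x_j)-\nabla P(w)\|$. Strong convexity gives $\|\bar x_j-w\|\le\Gamma_j/\lambda$. By (F1),

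$$\frac1M\sum_m\|\nabla f_m(\bar x_j)-\nabla f_m(w)\|^2\le L\langle\nabla P(\bar x_j)-\nabla P(w),\bar x_j-w\rangle\le\frac L\lambda\Gamma_j^2 .$$

Each $v_m$ has mean squared error at most $\sigma^2$. Lemma 4 therefore yields

$$\lambda_j\|d_j\|_{L^2}\le C\sqrt{\ell/M}\,\Big(\sqrt{L/\lambda}\,\|\Gamma_j\|_{L^2}+\sigma\Big).$$

Let $A=2\sum_{j\le J}\lambda_j\|d_j\|_{L^2}$, which is finite by induction on $j$. By (3), $\|\Gamma_j\|_{L^2}\le A+\|\nabla P(w)\|$. Summing over $j$ and taking $C_1$ large gives

$$A\le\tfrac14\big(A+\|\nabla P(w)\|\big)+C\ell^{3/2}\sigma/\sqrt M .$$

By (3) again, $\|\nabla P(x_J)\|_{L^2}\le\frac13\|\nabla P(w)\|+C\ell^{3/2}\sigma/\sqrt M$. After $\ell$ repetitions, $r=\nabla P(y)$ satisfies

$$\|r\|_{L^2}\le3^{-\ell}\|\nabla f(u)\|+C\ell^{3/2}\sigma/\sqrt M .$$

Finally, $y-u=(r-\nabla f(y))/\lambda$ implies $\|\nabla f(u)\|\le(1+M)(\|\nabla f(y)\|+\|r\|)$. Since $3^{-\ell}(1+M)\le1/32$, rearranging and squaring gives (1). □

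## C Accelerated Method with Resting Workers, Convex Case

### C.1 Constant success probability

We first obtain $\mathbb Ef(y^n)-f^*\le\varepsilon$ in the ideal run. Given $V$ and a lower limit $\lambda_{\min}$, choose

$$n=\Big\lceil\max\Big\{\frac{16VR^2}{\varepsilon^2},\sqrt{\frac{8\lambda_{\min}R^2}\varepsilon}\Big\}\Big\rceil,\qquad\lambda=\frac{\varepsilon n^2}{8R^2}\ge\lambda_{\min}.$$

Note that $n\sqrt{L/\lambda}=\sqrt8\,K$.

**Case $B\ge K/\sqrt M$.** Take $V=C\ell^3\sigma^2/M$ and $\lambda_{\min}=C_1\ell^3L/M$. Let $G^k$ be the average of one rested answer from each worker. If $\lambda<4L$, compute $y^{k+1}$ by Algorithm 3. Otherwise use Lemma 3, with a rested average at $u^k$ as $g$.

Lemma 2 applies with $n=\tilde{\mathcal O}(1+B/M+K/\sqrt M)$. The time is $\tilde{\mathcal O}(K+nT)$.

**Case $B<K/\sqrt M$.** Take $p=B/K$, $V=4\sigma^2/p$ and $\lambda_{\min}=4L$, so that $n=\lceil64K\rceil$. Compute $y^{k+1}$ by Lemma 3, using the average of the answers at $u^k$ without a rest.

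Let $g'$ be such an average at $y^{k+1}$. With probability $1-p$, set $G^k=g'$. Otherwise rest, obtain another average $g''$ at $y^{k+1}$, and set

$$G^k=g'+(g''-g')/p .$$

Given $g'$, the estimate $g''$ is unbiased. Hence $G^k$ is unbiased with variance at most $2\sigma^2/p$, and Lemma 2 applies. The expected time is $\mathcal O(K+TB)$.

In both cases the number of rested calls is bounded by a polynomial in $M,K,B$ that does not involve $T$. Lemma 1 therefore allows $T=\tilde{\mathcal O}(\tau)$.

Run the method with target $\varepsilon/10$, and stop it at $20$ times the bound on its expected time. By Markov's inequality and Lemma 1, the failure probability is at most $1/10+1/20+1/20$. Thus, **from any initial states**, the actual run returns an $\varepsilon$-minimizer with probability at least $4/5$ in time $\tilde{\mathcal O}(N^*)$.

### C.2 Proof of Theorem 2

We follow the boosting scheme of Davis et al. (2021). Put

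$$J=\lceil\log_2(2K)\rceil,\qquad\varepsilon'=\frac{\varepsilon}{2J},\qquad R_j=2^{-j}R.$$

Start from $P_0=f$ and $x_0=x^0$, and define

$$P_{j+1}=P_j+\frac{\varepsilon'}{2R_j^2}\|\cdot-x_j\|^2,\qquad j<J.$$

Adding these known quadratics to every $f_m$ leaves the noise unchanged and keeps the smoothness below $4L$. Let $\bar x_j$ minimize $P_j$, with $\bar x_0=x^*$.

Suppose that $\|x_j-\bar x_j\|\le R_j$. Then $\min P_{j+1}\le\min P_j+\varepsilon'/2$, and (F3) gives $\|x_j-\bar x_{j+1}\|\le R$.

Run the method of Section C.1 on $P_{j+1}$ from $x_j$, with accuracy $\varepsilon'/72$, for $C\log(2J/\delta)$ consecutive runs. A successful run ends within $R_j/6$ of $\bar x_{j+1}$. Each run succeeds with conditional probability at least $4/5$. By the Azuma–Hoeffding inequality, more than half succeed with probability at least $1-\delta/J$.

Choose as $x_{j+1}$ an output within $R_j/3$ of more than half of the outputs, or any output if none qualifies. On the event above, a qualifying output exists, and every such output is within $R_j/2=R_{j+1}$ of $\bar x_{j+1}$.

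With probability at least $1-\delta$, all stages succeed. Then $f(\bar x_J)-f^*\le\varepsilon/4$, and smoothness gives

$$f(x_J)-f^*\le2\big(f(\bar x_J)-f^*\big)+LR_J^2\le\varepsilon .$$

The parameters of each run are $\tilde{\mathcal O}(K)$ and $\tilde{\mathcal O}(B)$, which gives the stated time. □

### C.3 Upper bounds in Theorem 3 and Corollary 1

For Theorem 3, the case $M=1$ follows from Theorem 2. Let $M\ge2$. Take rested answers from workers $2,\dots,M$ in order, resting at the start and whenever this pool is exhausted. Each such answer is unbiased for $\nabla f$ in the ideal run.

Use Lemmas 2 and 3 with $V=4\sigma^2K/B$ and $\lambda_{\min}=4L$, so that $n=\mathcal O(K)$.

- If $B\ge K$, every estimate averages $\lceil B/K\rceil$ rested answers.
- If $B<K$, use the second case of Section C.1. Worker $1$ supplies all unrested answers, and $g''$ is one answer from the pool.

In both cases the expected number of pool calls is $\mathcal O(B)$. The expected time is therefore $\mathcal O(K+T+TB/M)$. Truncation and boosting apply as before.

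For Corollary 1, suppose that the current point is within $\rho$ of $x^*$. Applying Theorem 2 with accuracy $\mu\rho^2/4$ halves the bound on the squared distance. Repeat while $\mu\rho^2\ge\varepsilon$, dividing $\delta$ among the runs. Their parameters are at most $2\sqrt{L/\mu}$ and $16\sigma^2/(\mu\varepsilon)$, and the last run has accuracy below $\varepsilon$. □

## D Lower Bounds

We take $x^0=0$ and bound the four terms of $N^*$ separately.

### D.1 A countdown chain

Suppose that $\tau\ge9000$, and put $D=\lfloor\tau/9000\rfloor$. The state consists of a current label $i$, a previous label $i'\ne i$, and the time remaining until the next *switch*. Labels lie in $\{1,\dots,n\}$ with $n\ge3$.

Times between switches are independent and uniform on $\{D,\dots,3D\}$. At a switch, the current label becomes the previous one, and a new current label is drawn uniformly from the other $n-1$ labels. In the *sign version*, the labels are replaced by one sign, redrawn from a fixed law at each switch.

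**Lemma 6.** *Both versions satisfy the mixing bound of Assumption 3. In the label version, each of the two labels is uniform under the invariant law.*

*Proof.* A sum of two durations gives mass at least $1/(18D)$ to each integer in $[2.5D,5.5D]$. Hence a sum of four gives mass at least $1/(324D)$ to each integer in $[6D,10D]$.

The first switch occurs by time $3D$. So, for every $s\in(9D,10D]$, the fifth switch occurs at time $s$ with probability at least $1/(324D)$. No further switch then occurs by time $10D$. Independently of the durations, the label pair after five switches dominates one half of the uniform law on distinct pairs.

Thus $Q^{10D}(\xi,\cdot)\ge\nu/648$ for one probability measure $\nu$ and all $\xi$. The same holds in the sign version. Doeblin's bound and $(1-1/648)^{900}<1/4$ prove the mixing claim. Uniformity of the labels follows from symmetry. □

### D.2 Random rotations

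**Lemma 7.** *Fix subspaces $\{0\}=V_0\subset V_1\subset\dots\subset V_N\subset\mathbb R^p$. Let $U$ be a uniform $d\times p$ matrix with orthonormal columns. In rounds $t=1,\dots,N+1$, a method chooses at most $M$ points. After round $t\le N$, it learns $U^\top x$ for these points and the restriction of $U$ to $V_t$.*

*For every $\eta>0$ and all $d$ sufficiently large in terms of $p,M,N,\eta$, with probability at least $0.99$, every point $x$ of every round $t$ satisfies*

$$\operatorname{dist}(U^\top x,V_{t-1})\le\eta\|x\| .$$

*Proof.* Put $q=M(N+1)$. Fix the internal randomness, a round $t$, and a unit vector $w\perp V_{t-1}$. Condition on the restriction of $U$ to $w^\perp$. Then $\omega=Uw$ is uniform on the unit sphere of a space $E$ of dimension $d-p+1$. Before round $t$, the only further information about $\omega$ consists of its inner products with the chosen points.

Orthonormalize, in order, the projections onto $E$ of the points of rounds $1,\dots,t$. Each resulting vector is determined by the inner products of $\omega$ with the earlier ones. Given those products, the remaining component of $\omega$ is uniform on a sphere of radius at most one in their orthogonal complement in $E$. Each squared inner product therefore has expectation at most $1/(d-p-q)$.

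Consequently $\mathbb E[\langle\omega,x\rangle^2/\|x\|^2]\le q/(d-p-q)$ for each point $x$ of round $t$, with $0/0=0$. Sum over a basis of $V_{t-1}^\perp$ and over all points. By Markov's inequality, the failure probability is at most $pq^2/(\eta^2(d-p-q))$. □

### D.3 The heterogeneous instance

Fix $k\ge1$. Put $\gamma=\gamma_0/\sqrt M$, where $\gamma_0\le1/4$ is a sufficiently small absolute constant. The workers have independent copies of the label chain. Name the columns of $U$

$$e_j,\qquad u_{jm},\qquad v^i_{jm}\qquad(j\le k,\ m\le M,\ i\le n).$$

The vectors with index $j$ form *stage $j$*.

**Scalar functions.** Fix a smooth compactly supported $\varphi_0$ with $|\varphi_0|\le2$ and $\varphi_0(t)=t$ on $[-1,1]$. Put $\varphi(t)=\gamma^2\varphi_0(t/\gamma^2)$. Then

$$|\varphi|\le2\gamma^2,\qquad|\varphi'|\le C,\qquad|\varphi''|\le C/\gamma^2 .$$

Fix also a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$.

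**Smooth maximum.** Consider $h\mapsto\max_p\big(\langle p,h\rangle-\|p\|^2/2\big)$, where $p$ ranges over the probability simplex. Its gradient is the projection of $h$ onto the simplex, which vanishes in coordinates with $h_r\le\max h-1$.

Let $S$ be its convolution with a smooth probability density supported in the ball of radius $1/4$. Then $S$ is convex, infinitely differentiable and $1$-smooth, and its gradient lies in the simplex. Moreover,

$$\max h-\tfrac34\le S(h)\le\max h+\tfrac14,\qquad\partial_rS(h)=0\ \text{ if }\ h_r\le\max h-\tfrac32. \tag{4}$$

**One stage.** Fix a worker $m$, a state $\xi$ with labels $(i,i')$, and a stage $j$. Abbreviate $u=u_{jm}$, $v=v_{jm}^i$ and $v'=v_{jm}^{i'}$. Put

$$a_j=\langle u,x\rangle,\qquad b_j=\langle v,x\rangle,\qquad b_j'=\langle v',x\rangle,\qquad z_j=\langle e_j,x\rangle .$$

Let $w_1$ be the unit vector along $\gamma u-v-v'$. It is orthogonal to both $u+\gamma v$ and $u+\gamma v'$. Let $w_2$ be a unit vector in $\operatorname{span}(u,v,v')$ orthogonal to $w_1$ and $u+\gamma v$, with coefficients depending only on $\gamma$.

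The numbers $\alpha_l=\langle u,w_l\rangle=-\gamma\langle v,w_l\rangle$ satisfy $|\alpha_l|\le\gamma$. Let $\psi$ be the inverse of the map

$$a\mapsto a-\sum_{l=1}^2\alpha_l\varphi(\alpha_la).$$

For small $\gamma_0$, this inverse exists and is smooth, with $|\psi(t)-t|\le4\gamma^3$, $|\psi'-1|\le C\gamma^2$ and $|\psi''|\le C\gamma$. Define

$$Y_j=\sqrt M\,\psi\Big(a_j-\sum_{l=1}^2\alpha_l\varphi(\langle w_l,x\rangle)\Big),\qquad Z_j=z_j-\chi\Big(\frac{b_j+b_j'}{\gamma^2}\Big)\varphi(z_j).$$

If $b_j=b_j'=0$, then $Y_j=\sqrt Ma_j$ and $Z_j=z_j$. For all $x$, the scalar bounds above give

$$\begin{gathered}|Y_j-\sqrt Ma_j|,\ |Z_j-z_j|\le2\gamma^2,\\ \|\nabla Y_j-\sqrt Mu\|,\ \|\nabla Z_j-e_j\|\le C,\qquad\|\nabla^2Y_j\|,\ \|\nabla^2Z_j\|\le CM.\end{gathered} \tag{5}$$

The vector $\nabla Y_j$ is a multiple of $u-\sum_l\alpha_l\varphi'(\langle w_l,x\rangle)w_l$. Hence

$$|\langle w_l,x\rangle|\le\gamma^2\quad\Longrightarrow\quad\nabla Y_j\perp w_l. \tag{6}$$

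**The loss.** Put $W(x)=2\sqrt M\big(\sqrt{1+\|x\|^2}-24k^{3/2}\big)$ and

$$h_{2j-1}=16k-4(2j-1)-Y_j,\qquad h_{2j}=16k-8j-Z_j .$$

With $h=(0,W,h_1,\dots,h_{2k})$ and $\mu=1/(256k^2)$, define

$$f_m(x,\xi)=S\big(h(x,\xi)\big)+\frac\mu2\|x\|^2,\qquad f_m=\mathbb E_\pi f_m(\cdot,\xi).$$

Choose $\rho=\rho(k,M)$ such that $W(x)\ge16k+\sqrt M\|x\|+3$ whenever $\|x\|\ge\rho$. In that region, (4) shows that the gradient of $S(h)$ equals $\nabla W$.

**Lemma 8** (Regularity). *Let $n$ be sufficiently large in terms of $k$ and $M$. For every $U$, the losses are $CM$-smooth, the noise is bounded by $C$, and every $f_m$ is $(\mu/2)$-strongly convex. Moreover, $f^*\le k+1$ and $\|x^*\|\le40k^{3/2}$.*

*Proof.* Let $h^\circ$ be obtained from $h$ by replacing $Y_j,Z_j$ with $\sqrt Ma_j,z_j$. It does not depend on the state. The function $F_m=S(h^\circ)$ is convex, because $S$ is convex and nondecreasing and the entries of $h^\circ$ are convex.

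**Smoothness.** The Jacobian of $h^\circ$ has norm at most $3\sqrt M$. By (5) and the orthogonality of different stages, the Jacobian of $h$ differs from it by at most $C$. Every entry of $h$ has Hessian norm at most $CM$, and $\nabla S$ lies in the simplex. The chain rule gives smoothness $CM$.

**Noise.** Put $\Delta=\nabla S(h)-\nabla S(h^\circ)$. By (F1) and (5),

$$\|\Delta\|^2\le\langle\Delta,h-h^\circ\rangle\le2\|h-h^\circ\|_\infty\le4\gamma^2 .$$

Thus the gradient of $x\mapsto S(h(x,\xi))$ is within $C+6\gamma\sqrt M\le C$ of $\nabla F_m(x)$, for every state. The same holds for its stationary mean, which proves the noise bound.

**Convexity.** Let $E_\xi x=(b_j,b_j')_{j\le k}$. Then $S(h)$ is a smooth function of $(a_j,z_j)_{j\le k}$, $W(x)$ and $E_\xi x$. This function depends only on $k$ and $M$. Setting its last argument to zero gives $F_m$.

Let $\|x\|\le\rho$ and $\|\zeta\|=1$. The derivatives of this smooth function up to order three are bounded on the relevant compact set. By the chain rule, the second derivatives of $S(h)$ and $F_m$ along $\zeta$ therefore differ by at most

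$$C(k,M)\big(\|E_\xi x\|+\|E_\xi\zeta\|\big),$$

where $C(k,M)$ does not depend on $n$, $d$ or $U$.

Both labels are uniform, so $\mathbb E_\pi\|E_\xi y\|^2\le2\|y\|^2/n$ for every $y$. For large $n$, the Hessian of $\mathbb E_\pi S(h)$ is therefore at least $-(\mu/2)I$ on this ball. Outside the ball it equals $\nabla^2W\succeq0$. Adding the quadratic term proves strong convexity.

**The minimum.** Consider

$$x^\circ=16k\sum_j\Big(e_j+M^{-1/2}\sum_mu_{jm}\Big),\qquad\|x^\circ\|^2=512k^3 .$$

All entries of $h(x^\circ,\xi)$ are nonpositive, so $f^*\le k+1$. Since $f(x)\ge\mu\|x\|^2/2-1$, we get $\|x^*\|^2\le1536k^3$. □

**Lemma 9** (One stage per window). *For $d$ sufficiently large, every method that uses $N\le kD$ steps satisfies $f(\hat x)-f^*\ge5k$ with probability at least $0.99$ over $U$, the chains and its own randomness.*

*Proof.* Condition on all trajectories. Call $((j-1)D,jD]$ window $j$. For $t$ in window $j$, let $V_t$ be spanned by

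- all vectors of the stages before $j$;
- the vectors $u_{jm}+\gamma v^i_{jm}$, for every $m$ and every label $i$ that has been current for worker $m$ during window $j$ up to time $t$.

We identify these spaces with subspaces of $\mathbb R^p$ through $U$, where $p$ is the number of columns. They are nested and do not depend on $U$.

Each loss is a function of $U^\top x$, $\|x\|^2$ and the state. Its gradient accordingly has the form $Ug+\kappa x$, where $g$ and $\kappa$ are determined by these quantities and $Ug$ is the contribution of $h_1,\dots,h_{2k}$.

**Step 1: The answer stays in $V_t$.** We claim that $g\in V_t$ whenever

$$\operatorname{dist}(U^\top x,V_t)\le\frac{\gamma^2}{2\rho}\|x\|. \tag{7}$$

If $\|x\|\ge\rho$, then $g=0$. Otherwise the distance in (7) is at most $\gamma^2/2$. We examine the entries of $h$ in turn.

*Earlier stages.* Their gradients lie in $V_t$.

*Later stages.* By (5) and (7), $|Z_j|\le1/4$, and $|Y_l|,|Z_l|\le1/4$ for $l>j$. Every entry after $h_{2j}$ is thus at least $7/2$ below it and has weight zero by (4).

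*The entry $h_{2j-1}$.* The label of worker $m$ changes at most once within the window. If it has not changed, the part of $V_t$ belonging to this worker and stage is the line spanned by $u+\gamma v$. Then $w_1,w_2\perp V_t$, and (6) puts $\nabla Y_j$ on that line.

If the label has changed, this part of $V_t$ is the plane spanned by $u+\gamma v$ and $u+\gamma v'$. Then $w_1\perp V_t$, and (6) puts $\nabla Y_j$ in that plane.

*The entry $h_{2j}$.* If $\sqrt Ma_j\le1$, then $Y_j\le5/4$ and $h_{2j-1}\ge h_{2j}+5/2$, so its weight is zero. Otherwise, since $w_1\per V_t$ is replaced here by the explicit relation $\gamma u-v-v'\perp V_t$, we have

$$b_j+b_j'\ge\gamma a_j-\gamma^2\ge\gamma^2/\gamma_0-\gamma^2\ge3\gamma^2 .$$

Also $|z_j|\le\gamma^2/2$. Hence $\chi=1$ and $\varphi(z_j)=z_j$ near $x$. Thus $Z_j$ vanishes near $x$ and contributes no gradient. This proves the claim.

**Step 2: Simulation.** Run the method with $g$ replaced at time $t$ by its projection onto $V_t$. These answers can be computed from the information in Lemma 7. With probability at least $0.99$, all queries satisfy (7), and the output satisfies it with $V_N$. On this event the projections change nothing, so the simulated and actual runs agree.

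Since $e_k\perp V_N$, an output with $\|\hat x\|<\rho$ has $h_{2k}\ge8k-1/4$ for every worker and state. An output with $\|\hat x\|\ge\rho$ has $W(\hat x)\ge16k$. In both cases $f(\hat x)\ge8k-1$, and the gap is at least $7k-2\ge5k$. □

### D.4 Proof of Theorem 1

**The term $\tau\min\{B,K/\sqrt M\}$.** By averaging, Lemma 9 holds for some fixed $U$. Rescale the losses to

$$x\mapsto\frac\varepsilon k\,f_m\Big(\frac{40k^{3/2}}Rx,\ \xi\Big).$$

The minimizer has norm at most $R$, and the gap in Lemma 9 becomes $5\varepsilon$. The smoothness is at most $CM\varepsilon k^2/R^2$ and the noise is at most $C\varepsilon\sqrt k/R$. All assumptions therefore hold for

$$k=\big\lfloor c\min\{B,K/\sqrt M\}\big\rfloor .$$

If $k\ge1$ and $\tau\ge9000$, more than $kD$ steps are needed, as claimed. Otherwise this term is $\mathcal O(\tau+K)$ and is covered by the remaining bounds.

**The term $K$.** This is the classical parallel lower bound. In the construction above, delete the odd-numbered entries $h_{2j-1}$, replace $Z_j$ by $z_j$, and replace $\sqrt M$ by $1$ in $W$. All workers now have the same noiseless, $C$-smooth, $\mu$-strongly convex objective. The point $16k\sum_je_j$ gives the same bounds on $f^*$ and $\|x^*\|$.

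Apply Lemma 7 with $V_t=\operatorname{span}(e_1,\dots,e_t)$. By (4), a query close to $V_{t-1}$ gives weight zero to all entries after $h_{2t}$, so $g\in V_t$. Step 2 of Lemma 9 then applies for $N<k$. After rescaling we may take $k=\lfloor cK\rfloor$.

**The terms $\tau$ and $\tau B/M$.** We use a two-point test, as in Duchi et al. (2012). Give all workers the loss

$$\frac{2\varepsilon}{R^2}\|x\|^2-\frac\sigma2\,s\,x_1,$$

where $s$ is the sign of their countdown chain. Under the two hypotheses, signs are drawn with mean $\pm8/\sqrt B$. For large $C_0$ the assumptions hold. The minimizers have first coordinate $\pm R$, and an $\varepsilon$-minimizer identifies the hypothesis.

Start both hypotheses from the same states, with the first switch at time $D$. At most $M\lfloor N/D\rfloor$ signs are drawn by time $N$. The Kullback–Leibler divergence between the trajectory laws is therefore at most $CM\lfloor N/D\rfloor/B$. If $N<D$ or $N\le cDB/M$, Pinsker's inequality bounds their total variation distance by $1/3$. One hypothesis then has failure probability at least $1/3$.

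For $\tau<9000$, draw a new sign at every step. This gives the bound $cB/M$, and the term $\tau$ is $\mathcal O(K)$.

Taking the largest of the four bounds proves Theorem 1. □

The bounds $K$, $\tau$ and $\tau B/M$ use identical local objectives, which proves the lower bound in Theorem 3. Every scaled instance above is $(\varepsilon/R^2)$-strongly convex. Applying the constructions with radius $\sqrt{\varepsilon/\mu}$, where $\mu$ is now the parameter of Corollary 1, proves the lower bound in that corollary. □
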